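# Monotonicity as the Only Regularization in Nonparametric Instrumental Variable Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric instrumental variable estimators depend on a regularization parameter whose proper size is governed by the unknown degree of ill-posedness. We show that a monotonicity constraint can replace this parameter. Our estimator minimizes one fixed quadratic criterion over bounded increasing functions, with no sieve, penalty, or first-stage smoothing. At any degree of ill-posedness, it gives root-$n$ normal plug-in estimates of regular linear functionals. For a class of mildly ill-posed models of arbitrary order $a>0$, it converges pointwise at the minimax rate $n^{-1/(2a+3)}$ to an instrumental variable counterpart of Chernoff's distribution. The limit is symmetric and continuous, which yields asymptotically exact confidence intervals of optimal order without knowledge of $a$ or of any nuisance parameter. The criterion has to be sufficiently rough in the instrument, and we find the exact threshold. Beyond it, overidentification leads to a slower rate and to a different limit, driven by sampling error in the first stage.

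## 1 Introduction

A linear instrumental variable regression requires no choices beyond that of the variables. Its nonparametric version requires a number of series terms, a bandwidth, or a penalty, and the right value depends on how ill-posed the model is. This paper asks whether a shape restriction can make that choice unnecessary.

We consider the nonparametric instrumental variable (NPIV) model
$$Y=g(X)+\varepsilon,\qquad \mathrm E[\varepsilon\mid W]=0,\tag{1}$$
with a scalar endogenous regressor $X$, a scalar instrument $W$, and an increasing function $g$. Chetverikov and Wilhelm (2015), henceforth CW, added a monotonicity constraint to a sieve estimator and showed that it removes the effect of ill-posedness when $g$ is nearly constant. For a fixed, strictly increasing $g$, their Lemma 1 shows that the constraint eventually stops binding if the sieve grows slowly. Yet in their application the constrained estimate was insensitive to all tuning parameters. This suggests discarding the sieve and letting the constraint do all the regularization. We develop the distribution theory for an estimator of this kind, for exactly the strictly increasing functions at which the constraint seemed to be irrelevant.

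Our first result concerns linear functionals, which CW left for future work. Their plug-in estimates are root-$n$ normal, and efficient in just-identified models. No debiasing or rate condition is needed, and the model may be severely ill-posed.

Our second and main result concerns $g$ itself. Suppose that the density of $(X,W)$ has a singularity of order $a>0$ along a curve, such as a jump or a kink. Under a standard link condition,
$$n^{1/(2a+3)}\big(\hat g(x_0)-g(x_0)\big)\Rightarrow c(x_0)\,\mathbb Z,$$
where $c(x_0)$ is explicit and the law of $\mathbb Z$ depends on the model only through $a$. The estimator does not use $a$, and the rate is minimax for functions with one derivative. We prove that $\mathbb Z$ is symmetric and has no atoms. The range of the estimates from six disjoint subsamples is therefore a confidence interval with asymptotic coverage $31/32$ and length of optimal order.

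Our third result has no analogue in inverse problems with a known operator. The criterion measures the moment conditions in a Sobolev norm of order $-s$, and the main result holds for every fixed $s\in(1/2,3/4)$. For $s\in(3/4,1]$, a range that includes the familiar Laplace kernel, the estimator can fit overidentifying restrictions by exploiting noise in the first stage. We derive its slower rate and its limit law in that case.

The difficulty in the proofs is that the estimator has no closed form, and its value at one point depends on the entire sample. We show that the Lagrange multiplier of the monotonicity constraint approximately solves an obstacle problem of fractional order. An energy inequality then carries a crude global bound down, one scale at a time, to the optimal local bound. The same inequality shows that the limiting problem has a unique solution.

**Other related literature.** That a compact parameter space restores consistency is classical; see Tikhonov et al. (1995) for monotone functions and Newey and Powell (2003) for model (1). Scaillet (2016) shows that shape constraints without bounds do not remove ill-posedness. Our criterion is of the integrated conditional moment type (Bierens, 1982; Domínguez and Lobato, 2004). Dikkala et al. (2020) bound the projected error of related estimators over shape-restricted classes. Chen, Christensen, and Kankanala (2025) select a sieve dimension from the data and construct adaptive bands, and Babii (2020) constructs confidence sets around a Tikhonov estimator. Root-$n$ inference on functionals has relied on tuned estimators or on debiasing (Ai and Chen, 2003; Santos, 2011; Bennett et al., 2022; Bakhitov, 2026). We know of no earlier limit distribution for an NPIV estimator regularized only by a shape constraint.

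Without endogeneity, the limit theory of monotone estimators is due to Prakasa Rao (1969) and Brunk (1970). Our overall strategy, local tightness followed by uniqueness of the limit, comes from Groeneboom, Jongbloed, and Wellner (2001). The closest earlier result is that of Balabdaoui and Wellner (2007), who treat a known operator of integer order conditionally on a conjecture about spline interpolation. Plug-in efficiency for shape-constrained estimators with known operators goes back to Groeneboom and Wellner (1992). The localized energy inequality and the iteration over scales are borrowed from elliptic regularity theory (Giaquinta, 1983; Avellaneda and Lin, 1987). The construction of intervals from a symmetric limit is that of Kuchibhotla, Balakrishnan, and Wasserman (2024).

**Notation.** The data are $n$ independent copies of $(Y,X,W)$. We write $\mathbb E_n$ for the sample mean and $\mathbb G_n=\sqrt n(\mathbb E_n-\mathrm E)$, where estimated functions are held fixed in the expectation. The norms $\|\cdot\|_p$ are taken with respect to Lebesgue measure. The Fourier multiplier $|\omega|^j$ is denoted by $\Lambda^j$, and $H^j$ is the Sobolev space on $\mathbb R$ with norm $\|(1+\Lambda^2)^{j/2}u\|_2$. "Smooth" means $C^\infty$, and "increasing" means nondecreasing. The constant $C$ may change from line to line.

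**Outline.** Section 2 defines the estimator and treats linear functionals. Section 3 introduces the limit process, Section 4 states the pointwise limit theorems, and Section 5 gives the confidence intervals. The proofs are in the appendices.

## 2 Estimation of Linear Functionals under Monotonicity

Let $X$ take values in $[0,1]$ and $W$ in a compact interval $\mathcal W$. Like CW, we assume that a bound on the size of $g$ is known. Let $\mathcal G$ be the set of increasing, right-continuous functions from $[0,1]$ to $[-B,B]$. The value of $B$ enters none of our limits. For $s\in(1/2,1]$, let
$$\kappa(w)=\frac1{2\pi}\int \frac{\cos(\omega w)}{(1+\omega^2)^{s}}\,d\omega$$
be the Matérn kernel, which is the reproducing kernel of $H:=H^s$. Our estimator is any measurable solution of
$$\hat g\in\arg\min_{h\in\mathcal G}\ \frac1{n^2}\sum_{i,j=1}^n\big(Y_i-h(X_i)\big)\,\kappa(W_i-W_j)\,\big(Y_j-h(X_j)\big).\tag{2}$$
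This is a convex quadratic program in the $n$ values $h(X_i)$. The index $s$ depends neither on $n$ nor on the model, and **one may always take $s=2/3$**. We leave it free in order to show what goes wrong with smoother kernels.

**Assumption 1 (Regression function).** *The function $g$ is continuously differentiable, $g'>0$ on $[0,1]$, and $\|g\|_\infty<B$.*

**Assumption 2 (Density and moments).** *The pair $(X,W)$ has a density $p$ with bounded marginals $p_X$ and $p_W$, and $\mathrm E[\varepsilon^4\mid W]$ is bounded.*

Define $Th(w)=\int h(x)p(x,w)\,dx$ and $T^*u(x)=\int u(w)p(x,w)\,dw$. Let
$$\mathcal N=\{u\in H:T^*u=0\},$$
and let $\Pi$ be the orthogonal projection of $H$ onto $\mathcal N$. The elements of $\mathcal N$ are the overidentifying instruments: they are orthogonal to every function of $X$.

**Theorem 1 (Linear functionals).** *Let Assumptions 1 and 2 hold, and let $T$ be injective on bounded functions. Suppose that the equation $T^*u=\psi$ has a solution in $H$, and let $u_\psi$ be the solution of smallest norm. Then*
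$$\sqrt n\int_0^1\psi\,(\hat g-g)\,dx=\mathbb G_n[u_\psi(W)\varepsilon]+o_p(1)\Rightarrow N\big(0,\mathrm E[u_\psi(W)^2\varepsilon^2]\big).$$

The theorem places no condition on the singular values of $T$. In particular, it covers the severely ill-posed normal design in Example 1 of CW.

**Remark 1 (Average partial effects and efficiency).** If a smooth weight $\lambda$ vanishes at $0$ and $1$, the average partial effect $\int\lambda\,dg$ corresponds to $\psi=-\lambda'$. Severini and Tripathi (2012) show that regular root-$n$ estimation requires a square-integrable solution of $T^*u=\psi$. We add only that the solution have $s$ derivatives. When $T^*$ is injective on square-integrable functions of $W$, the variance in Theorem 1 is their efficiency bound. $\square$

## 3 The Limit Process

Let $\mathbb W$ be Gaussian white noise on $\mathbb R$, so that $\mathbb W(\psi)\sim N(0,\|\psi\|_2^2)$. Informally, we add $\beta$ derivatives of this noise to the identity function and project the sum onto the increasing functions, in the norm $\|\Lambda^{1-k}\cdot\|_2$. The distance is infinite, so we define the projection by its Kuhn–Tucker conditions.

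**Definition 1 (Limit problem).** Let $k>3/2$ and $0<\beta\le 2k-2$. A pair of random functions $(U,\Phi)$ on $\mathbb R$ solves problem $(k,\beta)$ if the following hold almost surely.

1. The function $t+U(t)$ is increasing and right-continuous. We denote its Stieltjes measure by $\nu$.
2. The function $\Phi$ is continuous and nonnegative, and $\int\Phi\,d\nu=0$.
3. As $R\to\infty$, $\int_{-R}^R(|U|+\Phi)\,dt=O(R^2)$.

In addition, for each $\psi\in C_c^\infty(\mathbb R)$, almost surely,
$$\int\psi\,U\,dt=\mathbb W(\Lambda^\beta\psi)+\int\Phi\,\Lambda^{2k-2}\psi'\,dt.\tag{3}$$

Here $U$ is the estimation error and $\Phi$ is the Lagrange multiplier. In the formal case $k=1$, $\beta=0$, the function $t+U(t)$ is the slope of the greatest convex minorant of Brownian motion plus $t^2/2$, and $U(0)$ has a scaled Chernoff distribution.

**Theorem 2 (Limit process).** *Any two solutions of problem $(k,\beta)$ with the same noise have the same $U$, and the law of $U$ is unique. The process $U$ is stationary, and*
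$$\mathbb Z_{k,\beta}:=U(0)$$
*is symmetric about zero and has no atoms. A solution exists when $k=a+s+1$ with $a>0$ and either $s\in(1/2,3/4)$ and $\beta=a$, or $s\in(3/4,1]$ and $\beta=2k-2$.*

The proof also shows that $t+U(t)$ is locally constant outside a Lebesgue null set. In the limit, the constraint binds almost everywhere.

## 4 Pointwise Limit Distributions under Monotonicity

Fix $x_0\in(0,1)$ and a real number $a>0$. We use one global and one local condition on the first stage.

**Assumption 3 (Link condition).** *For every $\psi\in C_c^\infty(0,1)$, there is $u\in H$ with $T^*u=\psi$ and $\|u\|_H\le C\|\psi\|_{H^{a+s}}$.*

This is a dual form of the usual requirement that inverting $T$ costs at most $a$ derivatives; compare Hall and Horowitz (2005) and Chen and Reiss (2011). It implies that $T$ is injective on bounded functions.

**Assumption 4 (Local form of the density).** *(i) There are an open interval $I\subset(0,1)\cap\mathcal W$ containing $x_0$ and smooth functions $p_+,p_-,p_0$ on $\mathbb R^2$ such that*
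$$p(x,w)=p_+(x,w)(x-w)_+^{a-1}+p_-(x,w)(w-x)_+^{a-1}+p_0(x,w)$$
*for all $(x,w)\in[0,1]\times\mathcal W$ with $x\in I$ or $w\in I$. (ii) The function*
$$b(x)=\Gamma(a)\,\big|p_+(x,x)e^{-i\pi a/2}+p_-(x,x)e^{i\pi a/2}\big|$$
*is positive at $x_0$. (iii) The function $\sigma^2(w)=\mathrm E[\varepsilon^2\mid W=w]$ is continuous and positive at $x_0$.*

A smooth density has singular values that decay faster than any power, so mild ill-posedness requires some lack of smoothness. Assumption 4 describes the simplest kind: a jump along a curve has $a=1$, a kink has $a=2$, and fractional orders are allowed. Placing the curve on the diagonal is a normalization, because (2) is equivariant under increasing transformations of $X$ and any compact interval can replace $[0,1]$. The monotone instrument condition of CW is not needed.

**Example 1 (The instrument shifts a floor).** Let $\mathcal W=[\underline w,1]$ with $\underline w\le0$, and let $p(x,w)=p_+(x,w)(x-w)_+^{a-1}$ with $p_+$ smooth and positive. For instance, $X$ may be a price, $W$ a cost, and $X-W$ a markup whose density behaves like a power near zero. Lemma 6 verifies Assumptions 3 and 4(i)–(ii) for every $a>0$ and $x_0\in(0,1)$. It also shows that the model is overidentified when $\underline w<0$. $\square$

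**Example 2 (Additive first stage).** Let $W$ be uniform on $[0,1]$. Add an independent Laplace variable of scale $c$, and reflect the sum into $[0,1]$ to obtain $X$. Then Assumption 4(i)–(ii) holds with $a=2$ and $b=c^{-2}$, and Assumption 3 holds with $u=\psi-c^2\psi''$. $\square$

From now on $k=a+s+1$. The next theorem is our main result.

**Theorem 3 (Pointwise limit distribution).** *Let Assumptions 1–4 hold and let $1/2<s<3/4$. Then*
$$n^{1/(2a+3)}\big(\hat g(x_0)-g(x_0)\big)\Rightarrow\left(\frac{g'(x_0)^{2a+1}\,\sigma^2(x_0)\,p_W(x_0)}{b(x_0)^2}\right)^{1/(2a+3)}\mathbb Z_{k,a}.$$

Although (2) replaces $T$ by its unsmoothed empirical version, the error in that estimate does not appear in the limit.

**Remark 2 (The rate is minimax).** Steps 1–3 of the proof use $g$ only through bounds $c\le g'\le C$ and $\|g\|_\infty\le B-c$, so the rate is uniform over such functions. The standard two-point argument shows that it cannot be improved when $p_W$ is bounded away from zero. Let $Y$ be normal given $(X,W)$, with mean $\mathrm E[g(X)\mid W]$ and unit variance. Perturb $g$ by a small multiple of $r\psi((x-x_0)/r)$, where $\psi\in C_c^\infty$ has $\psi(0)=1$ and more than $a$ vanishing moments. The Kullback–Leibler divergence between the two samples is $O(nr^{2a+3})$, which is bounded for $r=n^{-1/(2a+3)}$. $\square$

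We next show that the threshold $3/4$ is sharp. Let $Q$ be the centered Gaussian element of $H$ with $\operatorname{Var}\langle Q,u\rangle_H=\mathrm E[\varepsilon^2(\Pi u)(W)^2]$. It is the limit of the normalized overidentifying sample moments. Define $V\ge0$ by
$$V^2=b(x_0)^{-4}\int Q(w)^2p(x_0,w)\,dw.$$

**Theorem 4 (Smoother criteria and first-stage noise).** *Let Assumptions 1–4 hold and let $3/4<s\le1$. Then, with $V$ and $\mathbb Z_{k,2k-2}$ independent,*
$$n^{2/(4k-1)}\big(\hat g(x_0)-g(x_0)\big)\Rightarrow\big(g'(x_0)^{4k-3}\,V^2\big)^{1/(4k-1)}\,\mathbb Z_{k,2k-2}.$$

In Example 1 with $\underline w<0$ and $\sigma^2>0$, we have $V>0$ almost surely. The Laplace kernel, $s=1$, then has the exact rate $n^{-2/(4a+7)}$, which is slower than $n^{-1/(2a+3)}$.

**Remark 3 (Origin of the threshold).** Heuristically, a perturbation of $g$ of height and width $r$ raises the population criterion by $r^{2k+1}$. It gains $n^{-1/2}r^{a+2s+3/2}$ from noise in the outcome. It also gains $n^{-1}r^{3/2}$ from the product of first-stage noise and the overidentifying moments, a term familiar from many-instrument asymptotics (Newey and Windmeijer, 2009). Balancing the cost against each gain gives the rates in Theorems 3 and 4, and they coincide at $s=3/4$. $\square$

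## 5 Inference under Monotonicity

Split the sample into $M\ge2$ disjoint parts of size $\lfloor n/M\rfloor$, and compute (2) on each to obtain $\hat g_1,\dots,\hat g_M$. Set
$$\mathcal C_n=\Big[\min_{j\le M}\hat g_j(x_0),\ \max_{j\le M}\hat g_j(x_0)\Big].$$

**Corollary 1 (Confidence intervals).** *Under the conditions of Theorem 3,*
$$\mathrm P\big(g(x_0)\in\mathcal C_n\big)\to1-2^{1-M},$$
*and $\mathcal C_n$ has length $O_p(n^{-1/(2a+3)})$. Under the conditions of Theorem 1 with a positive limiting variance, the same construction for $\int\psi g$ has the same limiting coverage and length $O_p(n^{-1/2})$.*

The number $M$ is determined by the confidence level, and intermediate levels are reached by randomizing between two consecutive values. None of $a$, $b$, $g'$, $\sigma^2$, or $p_W$ has to be estimated.

**Remark 4 (Scope).** We do not obtain a pointwise limit law for severely ill-posed models; there, only the results on functionals apply. The coverage statement is for each fixed distribution. Like isotonic regression, $\hat g$ does not exploit derivatives of $g$ beyond the first, so tuned estimators can converge faster when $g$ is smoother. $\square$

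## A Proofs for Section 2

Write $f=\hat g-g$ and $\kappa_w=\kappa(\cdot-w)$, so that $\langle\kappa_w,u\rangle_H=u(w)$. Define
$$q=\mathbb E_n[(\hat g(X)-Y)\kappa_W]\in H,\qquad S_n(u)=\mathbb G_n[(\varepsilon-f(X))u(W)],$$
$$\hat\phi(x)=\mathbb E_n[q(W)1\{X\ge x\}]-\min_{x'\in[0,1]}\mathbb E_n[q(W)1\{X\ge x'\}].$$
These definitions give
$$\int f\,T^*u\,dx=\langle q,u\rangle_H+n^{-1/2}S_n(u),\qquad u\in H.\tag{4}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) We have $\|q\|_H=O_p(n^{-1/2})$ and $\sup_{\|u\|_H\le1}|S_n(u)|=O_p(1)$. For nonrandom $u$, $\mathrm E[S_n(u)^2]\le C\|u\|_2^2$.*

*(ii) The function $\hat\phi\ge0$ vanishes $d\hat g$-almost everywhere on $(0,1)$, and $\hat\phi(0)+\hat\phi(1)+\int_0^1\hat\phi=O_p(n^{-1})$.*

*(iii) If $T$ is injective on bounded functions, then $\|f\|_1=o_p(1)$ and, for each $u\in H$,*
$$S_n(u)=\mathbb G_n[\varepsilon u(W)]+o_p(1),\qquad\sqrt n\langle q,u\rangle_H=-\mathbb G_n[\varepsilon(\Pi u)(W)]+o_p(1).$$

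*Proof.* On $[0,1)$, the elements of $\mathcal G$ are exactly the functions $h(x)=-B+\pi_h[0,x]$, where $\pi_h$ is a measure of mass $2B$ on $[0,1]$.

(i) The criterion in (2) equals $\|\mathbb E_n[(h(X)-Y)\kappa_W]\|_H^2$. Comparing $\hat g$ with $g$ gives $\|q\|_H\le\|\mathbb E_n[\varepsilon\kappa_W]\|_H=O_p(n^{-1/2})$. The bounds on $S_n$ follow from the representation above and Lemma 4, applied to $\kappa_W$ and to $u(W)$.

(ii) By convexity of $\mathcal G$, for every $h\in\mathcal G$,
$$0\le\mathbb E_n[(h-\hat g)(X)q(W)]=\int\hat\phi\,d\pi_h-\int\hat\phi\,d\pi_{\hat g}.$$
Placing $\pi_h$ at a zero of $\hat\phi$ shows that $\int\hat\phi\,d\pi_{\hat g}=0$. Taking $h=g$ then gives
$$\int\hat\phi\,d\pi_g=-\|q\|_H^2-\mathbb E_n[\varepsilon q(W)]=O_p(n^{-1}).$$
By Assumption 1, $\pi_g$ has atoms at $0$ and $1$ and a density bounded away from zero in between. This proves (ii).

(iii) By (4) and (i), $\sup_{\|u\|_H\le1}|\int fT^*u|=o_p(1)$. This functional of $f$ is continuous on the $L^1$-compact set $\mathcal G-g$ and vanishes only at zero. Hence $\|f\|_1=o_p(1)$. Bounded monotone functions times a fixed bounded function form a Donsker class, which gives the expansion of $S_n(u)$.

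For $u\in\mathcal N$, the last assertion now follows from (4). Next let $v\in C^1[0,1]$. Integration by parts and (ii) give
$$\mathbb E_n[v(X)q(W)]=v(0)\hat\phi(0)-v(1)\hat\phi(1)+\int v'\hat\phi=O_p(n^{-1}).$$
Replacing $\mathbb E_n$ by $\mathrm E$ changes the left side by at most $n^{-1/2}\|q\|_H\|\mathbb G_n[v(X)\kappa_W]\|_H=O_p(n^{-1})$. Thus $\sqrt n\langle q,u\rangle_H=o_p(1)$ for $u=\mathrm E[v(X)\kappa_W]$. These elements form a subspace whose orthogonal complement is $\mathcal N$, so they are dense in $\mathcal N^\perp$. Since $\sqrt n\|q\|_H=O_p(1)$, the conclusion extends to all of $\mathcal N^\perp$. $\blacksquare$

*Proof of Theorem 1.* Since $\Pi u_\psi=0$, the result follows from (4) and Lemma 1(iii). $\blacksquare$

## B Proofs for Section 3

Fix a smooth even function $0\le\chi\le1$ that equals one on $[-1,1]$ and has support in $(-2,2)$. Put $\chi_R=\chi(\cdot/R)$. For a function $\Psi$ that is locally in $H^k$, let
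$$y(R)=\|\Lambda^k(\chi_R\Psi)\|_2.$$
For $\xi\in H^k$ supported in $(-2R,2R)$, the pairing of $\Psi$ with $\Lambda^{2k}\xi$ is
$$\langle\Psi,\Lambda^{2k}\xi\rangle=\int\Lambda^k(\chi_{4R}\Psi)\,\Lambda^k\xi+\int(1-\chi_{4R})\Psi\,\Lambda^{2k}\xi.\tag{5}$$

**Lemma 2.** *Let $k>3/2$, and suppose that $\int_{-R'}^{R'}|\Psi|\le AR'^2$ for all $R'\ge2R$. For every $\vartheta>0$ there is $C=C(A,\vartheta,k)$ such that*
$$y(R)^2\le\langle\Psi,\Lambda^{2k}(\chi_R^2\Psi)\rangle+\vartheta\,y(4R)^2+CR^{3-2k}.$$

*Proof.* Take $\xi=\chi_R^2\Psi$ in (5). By Lemma 5(d), the second integral is bounded in absolute value by
$$C\|\xi\|_1\int_{|t|\ge4R}|\Psi|\,|t|^{-1-2k}dt\le CR^{3-2k}.$$
Let $\Psi_1=\chi_{4R}\Psi$ and $\mathcal D=\Lambda^k\chi_R-\chi_R\Lambda^k$. The first integral equals
$$y(R)^2-\int\mathcal D\Psi_1\,\Lambda^k(\chi_R\Psi_1)+\int\Lambda^k\Psi_1\,\mathcal D(\chi_R\Psi_1).$$
By Lemma 5(c) and then 5(a), the last two terms are bounded by
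$$CR^{-1}y(4R)\,\|\Lambda^{k-1}\Psi_1\|_2\le C\big(y(4R)^2\big)^{2k/(2k+1)}\big(R^{3-2k}\big)^{1/(2k+1)}.$$
Young's inequality completes the proof. $\blacksquare$

*Proof of Theorem 2.* Existence is shown in Step 6 of Appendix C. We prove the other assertions here.

*A representation of $\Phi$.* Taking $\psi=-\xi'$ in (3) gives
$$\int\xi\,d\nu-\int\xi\,dt=\langle\Phi,\Lambda^{2k}\xi\rangle-\mathbb W(\Lambda^\beta\xi').\tag{6}$$
Let $G_1$ have Fourier transform $(1-\chi(\omega))|\omega|^{-2k}$, and put $G=\chi G_1$. Then $G_1-G$ is a Schwartz function. So $G$ is even, compactly supported, and in $H^{2k-1}$, and its Fourier transform is asymptotic to $|\omega|^{-2k}$. Moreover, $\Lambda^{2k}G=\delta_0+\rho$, where $\rho$ is smooth and it and all its derivatives are $O(|t|^{-1-2k})$.

Apply (6) to mollifications of $G(\cdot-t)$ and pass to the limit, using $\beta+1\le2k-1$. For each $t$, almost surely,
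$$\Phi(t)=G*(\nu-1)(t)-\rho*\Phi(t)+\mathbb W\big(\Lambda^\beta G'(\cdot-t)\big).\tag{7}$$

*Uniqueness.* Consider two solutions with the same noise, and put $\Psi=\Phi_1-\Phi_2$. Monotonicity and the growth condition give $\nu_i[-R,R]=O(R)$. By (7), $\Psi=G*(\nu_1-\nu_2)-\rho*\Psi$. Hence $\Psi$ is locally in $H^k$, and $y(R)^2=O(R^l)$ for some $l>0$.

The difference of the two equations (6) contains no noise, so it holds simultaneously for all test functions. By mollification it holds for $\xi=\chi_R^2\Psi$, and therefore
$$\langle\Psi,\Lambda^{2k}(\chi_R^2\Psi)\rangle=-\int\chi_R^2\Phi_1\,d\nu_2-\int\chi_R^2\Phi_2\,d\nu_1\le0.$$
Lemma 2 gives $y(R)^2\le\vartheta y(4R)^2+CR^{3-2k}$ for all $R\ge1$. Choosing $\vartheta<4^{-l}$ and iterating, we obtain $y(R)^2\le CR^{3-2k}\to0$. Then, by (3),
$$\Big|\int\psi\,(U_1-U_2)\Big|=\lim_{R\to\infty}\Big|\int\chi_R\Psi\,\Lambda^{2k-2}\psi'\Big|\le\lim_{R\to\infty}y(R)\,\|\Lambda^{k-1}\psi\|_2=0.$$
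Thus $U_1=U_2$. Solutions on different probability spaces can be coupled so that they share the noise, viewed as the sequence of its values on a countable dense family of test functions. So the law of $U$ is unique.

*Stationarity and symmetry.* A translate of a solution is a solution for the translated noise. Hence $U$ is stationary. Since $U$ has countably many jumps, it is almost surely continuous at $0$. The right-continuous version of $(-U(-t),\Phi(-t))$ is also a solution for another white noise, so $U(0)$ is symmetric.

*Absence of atoms.* Fix an integer $l>2k$, and let $\Delta_\delta^l$ be the $l$th difference with step $\delta$. Fourier inversion gives $\|\Delta_\delta^lG\|_\infty=O(\delta^{2k-1})$. So $\Delta_\delta^l$ applied to the first two terms of (7) is almost surely $O(\delta^{2k-1})$ as $\delta\to0$. Applied to the last term, it gives a normal variable. The frequencies in $[1/\delta,2/\delta]$ show that its standard deviation is at least $c\delta^{2k-\beta-3/2}$, which is of larger order. Hence, for each $t$,
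$$\mathrm P\big(\Phi(t)=\Phi(t+\delta)=\dots=\Phi(t+l\delta)=0\big)\to0.$$
Integrate over $t$ in a bounded interval. By continuity of translations in $L^1$, the integral converges to the expected Lebesgue measure of $\{\Phi=0\}$ in that interval. This set is therefore almost surely null.

On each component of the open set $\{\Phi>0\}$, the function $t+U(t)$ is constant, so $U$ takes each value at most once there. Every level set of $U$ is thus null. By stationarity and Fubini's theorem, $U(0)$ has no atoms. $\blacksquare$

## C Proofs for Sections 4 and 5

We begin with the deterministic lemma that passes from large scales to small ones. Call $R$ dyadic if $R\in\{1,2,4,\dots\}$. For $\Psi\in H^k$ with compact support, define
$$\mathcal E(R)=y(R)^2+\int\chi_R^2|\Psi|,\qquad\Theta(R)=\|\Lambda^{k-1}(\chi_{4R}\Psi)\|_2+R^{k-1/2}\int_{|t|\ge4R}|\Psi|\,|t|^{1-2k}dt.$$

**Lemma 3.** *Let $k>3/2$, $k'\in[k-1/4,k]$, and $A\ge1$, and let $R_1$ be dyadic. Let $\nu$ be a nonnegative measure, and let $m$ be a function with $A^{-1}\le m\le A$ on $[-R_1,R_1]$. Suppose that $\mathcal E(R)\le AR^2$ for all dyadic $R\ge R_1$, and that the following hold for all dyadic $R<R_1$.*

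*(a) On $[-2R,2R]$, $\Psi\ge-AR^{3/4}$ everywhere and $\Psi\le AR^{3/4}$ $\nu$-almost everywhere.*

*(b) For all $\xi\in C_c^\infty(-2R,2R)$,*
$$\Big|\int\xi\,d\nu-\int\xi m\,dt-\langle\Psi,\Lambda^{2k}\xi\rangle\Big|\le AR^{4/5}\|\Lambda^{k'}\xi\|_2+AR^{-1}\Theta(R)\|\Lambda^k\xi\|_2.$$
*Then there are $R_0$ and $C$, depending only on $(A,k,k')$, such that $\mathcal E(R)\le AR^2$ and $\nu[-R,R]\le CR$ for all dyadic $R\in[R_0,R_1)$.*

*Proof.* We use downward induction. Let $R<R_1$, and suppose that the bound on $\mathcal E$ holds at all dyadic scales larger than $R$. Then $\int_{-R'}^{R'}|\Psi|\le4AR'^2$ for $R'\ge2R$. Since $2k+1>4$, Lemma 5(a) gives
$$\|\Lambda^j(\chi_{4R}\Psi)\|_2\le CR^{1+(k-j)/2},\qquad0\le j\le k.\tag{8}$$
In particular, $\Theta(R)\le CR^{3/2}$.

First take $\xi=\chi_R^2$ in (b). The right side is $O(R)$, and $|\langle\Psi,\Lambda^{2k}\xi\rangle|\le CR^{2-2k}$ by Lemma 5(d) and scaling. Hence $\int\chi_R^2\,d\nu\le CR$.

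Next take $\xi=\chi_R^2\Psi$, which is allowed by mollification. By (8) and Lemma 5(c), the right side of (b) is at most $C(R^{4/5+9/8}+R^{3/2})$. By (a),
$$\int\xi\,d\nu\le CR^{7/4},\qquad\int\xi m\,dt\ge A^{-1}\int\chi_R^2|\Psi|-CR^{7/4}.$$
Combining these bounds with Lemma 2 gives
$$A^{-1}\mathcal E(R)\le16\vartheta AR^2+CR^{77/40}.$$
With $\vartheta=1/(32A)$, this yields $\mathcal E(R)\le AR^2$ whenever $R$ exceeds a constant $R_0$. $\blacksquare$

*Proof of Theorems 3 and 4.* Put
$$r=\max\{n^{-1/(2a+3)},\,n^{-2/(4k-1)}\},\qquad\theta_n=(nr^{2a+3})^{-1/2},\qquad\theta_n'=(nr^{2k-1/2})^{-1}.$$
If $s<3/4$, then $\theta_n=1$ and $\theta_n'\to0$. If $s>3/4$, then $\theta_n\to0$ and $\theta_n'=1$. For a function $\psi$, write $\psi_r(x)=\psi((x-x_0)/r)$.

**Step 1: Integrals of the error are negligible.** Given $x\in[0,1]$ and a small $\delta>0$, choose $\psi\in C_c^\infty(0,1)$ with $\|\psi-1_{[0,x]}\|_1\le C\delta$ and $\|\psi\|_{H^{a+s}}\le C\delta^{1/2-a-s}$. Assumption 3, (4), and Lemma 1(i) give, uniformly in $x$,
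$$\Big|\int_0^xf\Big|\le C\delta+O_p(n^{-1/2})\,\delta^{1/2-a-s}.$$
With $\delta=n^{-1/(2k-1)}=o(r)$, we obtain
$$\sup_x\Big|\int_0^xf\Big|=o_p(r).\tag{9}$$

**Step 2: A local equation.** Define $\phi(x)=\hat\phi(x_0)-\int_{x_0}^xT^*q$ and the $H$-valued process
$$\mathbb B_n(t)=r^{-1/2}\,\mathbb G_n\big[\kappa_W\big(1\{X\ge x_0+rt\}-1\{X\ge x_0\}\big)\big].$$
Then
$$(\hat\phi-\phi)(x_0+rt)=(r/n)^{1/2}\langle q,\mathbb B_n(t)\rangle_H.\tag{10}$$
By Lemmas 1 and 4, $\|\hat\phi-\phi\|_\infty=O_p(n^{-1})$, and so $\int_0^1|\phi|=O_p(n^{-1})$.

We now use the facts about pseudodifferential operators listed in Appendix D. Away from the origin, the Fourier transform of $t_+^{a-1}$ is $\Gamma(a)(i\omega)^{-a}$. So on $I$, the operator $T^*$ is classical of order $-a$, and its principal symbol has modulus $b(x)|\omega|^{-a}$.

Write $I_j=(x_0-jc,x_0+jc)$, with $c$ so small that $I_7\subset I$ and $b>0$ on $I_7$. Let $\mathcal L$ be a real parametrix of $T^*$ on $I_7$ whose kernel vanishes for $|x-w|\ge c$. Choose $\eta\in C_c^\infty(I_5)$ equal to one on $I_4$, and put $\varphi=\eta\phi/b^2$. Since $\phi'=-T^*q$ and $T^*$ gains $a$ derivatives,
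$$\|\varphi\|_{H^k}^2+\|\varphi\|_1=O_p(n^{-1}).\tag{11}$$

Let $\psi\in C_c^\infty(I_1)$ and $q_1=-\mathcal L(\eta\phi)'$. We make three observations.

- The parametrix property and the smoothness of $p$ off the diagonal give $T^*\mathcal L\psi=\psi+\int\Sigma(\cdot,x')\psi(x')\,dx'$ on $[0,1]$, with $\Sigma$ smooth on $[0,1]\times\bar I_1$. By (9) and integration by parts, $\int\Sigma(x,\cdot)f(x)\,dx$ is $o_p(r)$ in $C^1(\bar I_1)$.
- For the same reasons, $q-q_1$ is smooth on $I_3$, with each derivative locally bounded by $C\|q\|_2$. Also $\|q-q_1\|_2=O_p(n^{-1/2})$. Since $\mathcal L^*(1+\Lambda^2)^s$ has a smooth kernel off the diagonal, $\langle q-q_1,\mathcal L\psi\rangle_H=\int\psi\gamma_1$, where $\gamma_1$ is $O_p(n^{-1/2})$ in $C^1(\bar I_1)$.
- The operator $\mathcal L^*(1+\Lambda^2)^s\mathcal L$ has principal symbol $b^{-2}|\omega|^{2k-2}$. Hence $\langle q_1,\mathcal L\psi\rangle_H=\int\varphi\,\Lambda^{2k-2}\psi'+\langle\mathcal R\varphi,\psi\rangle$ for a fixed operator $\mathcal R$ of order $2k-2$.

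Substituting $u=\mathcal L\psi$ in (4), we find a function $\gamma$ that is $o_p(r)$ in $C^1(\bar I_1)$ and satisfies, for all such $\psi$,
$$\int\psi\,(f+\gamma)=\int\varphi\,\Lambda^{2k-2}\psi'+\langle\mathcal R\varphi,\psi\rangle+n^{-1/2}S_n(\mathcal L\psi).$$

Now rescale by setting
$$U_n(t)=r^{-1}(f+\gamma)(x_0+rt),\qquad\Psi_n(t)=r^{-2k}\varphi(x_0+rt).$$
For smooth $\psi$ supported in $|t|<c/r$, the equation becomes
$$\int\psi\,U_n=\int\Psi_n\,\Lambda^{2k-2}\psi'+\mathcal R_n(\psi)+\Xi_n(\psi),\tag{12}$$
where $\mathcal R_n(\psi)=r^{-2}\langle\mathcal R\varphi,\psi_r\rangle$ and $\Xi_n(\psi)=r^{-2}n^{-1/2}S_n(\mathcal L\psi_r)$.

Let $\nu_n$ be the Stieltjes measure of $\hat g(x_0+rt)/r$, and let $m_n(t)=(g'-\gamma')(x_0+rt)$, so that $dU_n=d\nu_n-m_n\,dt$. Finally, put
$$e_n(t)=\theta_n'\,b(x_0+rt)^{-2}\langle\sqrt n\,q,\mathbb B_n(t)\rangle_H.$$
By (10) and Lemma 1(ii), on $|t|<c/r$,
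$$\Psi_n+e_n\ge0,\quad\text{with equality }\nu_n\text{-almost everywhere.}\tag{13}$$

**Step 3: Tightness.** Let $R_1$ be the largest dyadic number with $4R_1r\le c$. We verify the conditions of Lemma 3 for $(\Psi_n,\nu_n,m_n)$. By (11),
$$\|\Lambda^k\Psi_n\|_2^2+\|\Psi_n\|_1=O_p(n^{-1}r^{-2k-1})=O_p(r^{-3/2}).$$
By Lemma 5(c), $\sup_{R\ge R_1}\mathcal E(R)/R^2=O_p(1)$. In the rest of the verification, $R<R_1$ is dyadic and $\psi\in C_c^\infty(-2R,2R)$.

*First-stage noise.* Lemma 4, applied to $r^{-1/2}\kappa_W1\{|X-x_0|\le2Rr\}$, gives $\mathrm E\sup_{|t|\le2R}\|\mathbb B_n(t)\|_H^2\le CR$. Dividing by $R^{3/2}$ and summing over dyadic $R$, we obtain
$$\max_R\,R^{-3/4}\sup_{|t|\le2R}|e_n(t)|=O_p(\theta_n').\tag{14}$$
Together with (13), this gives condition (a).

*Lower-order term.* Split $\Psi_n$ into $\chi_{4R}\Psi_n$ and the remainder. On the first part, use that $\mathcal R$ maps $H^{k-1}$ to $H^{1-k}$ locally. On the second, use that its kernel is $O(|x-x'|^{1-2k})$. Rescaling and applying Lemma 5(b), which also gives $\|\psi\|_1\le CR^{k-1/2}\|\Lambda^{k-1}\psi\|_2$, we obtain
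$$|\mathcal R_n(\psi)|\le Cr\,\Theta(R)\,\|\Lambda^{k-1}\psi\|_2.\tag{15}$$

*Outcome noise.* Since $\mathcal L$ has order $a$, Lemmas 1(i) and 5(b) give
$$\mathrm E|\Xi_n(\tilde\psi)|^2\le C\theta_n^2\|\Lambda^a\tilde\psi\|_2^2\tag{16}$$
for every nonrandom smooth $\tilde\psi$ supported in $|t|<c/r$. To make this uniform, expand $\psi$ in a Fourier series of period $8R$ and multiply by $\chi_{2R}$. This gives $\psi=\sum_{j\in\mathbb Z}c_j\psi_{R,j}$ with $\psi_{R,j}(t)=\chi_{2R}(t)e^{i\pi jt/(4R)}$. Put $s'=\min\{s,3/4\}$. By scaling,
$$\sum_j(1+|j|)^{2(a+s')}|c_j|^2\le CR^{2(a+s')-1}\|\Lambda^{a+s'}\psi\|_2^2,\qquad\mathrm E|\Xi_n(\psi_{R,j})|^2\le CR^{1-2a}(1+|j|)^{2a}.$$
Since $s'>1/2$, the Cauchy–Schwarz inequality gives, simultaneously for all $\psi$,
$$|\Xi_n(\psi)|\le\zeta_R\|\Lambda^{a+s'}\psi\|_2,\qquad\mathrm E\zeta_R^2\le CR^{2s'}\le CR^{3/2}.\tag{17}$$
Hence $\max_R\zeta_R/R^{4/5}=O_p(1)$. Taking $\psi=-\xi'$ in (12), (15), and (17), and using $r\le C/R$, gives condition (b) with $k'=a+s'+1$.

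For large $A$ and $n$, Lemma 3 thus applies with probability arbitrarily close to one. It shows that $\Psi_n$ is $O_p(1)$ locally in $H^k$, and that
$$\sup_{R\ge1}R^{-2}\int_{-R}^R|\Psi_n|=O_p(1),\qquad\sup_{1\le R\le R_1/2}R^{-1}\nu_n[-R,R]=O_p(1).\tag{18}$$
By (15), $\mathcal R_n(\psi)=o_p(1)$ for each fixed $\psi$. Applying (12) to one $\psi$ with $\int\psi=1$ gives $\int\psi U_n=O_p(1)$. With (18), this yields
$$\sup_{|t|\le R_1/2}\frac{|U_n(t)|}{1+|t|}=O_p(1).\tag{19}$$

**Step 4: The noise when $s<3/4$.** By (14), $e_n\to0$ locally uniformly in probability. Fix $\psi$ and put $u_n(t)=r^a(\mathcal L\psi_r)(x_0+rt)$, so that $\Xi_n(\psi)=r^{-1/2}S_n((u_n)_r)$. Let $\mathcal L_0$ be the Fourier multiplier obtained by freezing the principal symbol of $\mathcal L$ at $x_0$. Then $u_n\to\mathcal L_0\psi$ in $L^2$: the principal part converges by dominated convergence, and the remainder is $O(r^{\min\{a,1\}})$. Also $\|\mathcal L_0\psi\|_2=\|\Lambda^a\psi\|_2/b(x_0)$.

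By the second-moment bound in Lemma 1(i), it suffices to find the limit of $r^{-1/2}S_n(u_r)$ for a fixed continuous $u$ with compact support. The density $p_W$ is continuous at $x_0$ by Assumption 4, and $nr\to\infty$. Lyapunov's theorem gives
$$r^{-1/2}\mathbb G_n[\varepsilon u_r(W)]\Rightarrow N\big(0,\sigma^2(x_0)p_W(x_0)\|u\|_2^2\big).$$

For the term involving $f$, consider the functions $r^{-1/2}(h-g)(X)u_r(W)$ with $h\in\mathcal G$ and $\|h-g\|_1\le\delta$. They are bounded by $Cr^{-1/2}$. Since $p(x,w)\le C(1+|x-w|^{a-1})$ for $w\in I$, their $L^2(\mathrm P)$ norms are less than some $\varpi=\varpi(\delta)$ that does not depend on $n$ and tends to zero with $\delta$. Their bracketing entropy at level $\epsilon$ is at most $C/\epsilon$. By Theorem 2.7.5 and Lemma 3.4.2 of van der Vaart and Wellner (1996), which give this entropy bound and the corresponding maximal inequality, the expected supremum of $|\mathbb G_n|$ over the class is at most
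$$C\varpi^{1/2}\big(1+\varpi^{-3/2}(nr)^{-1/2}\big).$$
As $\|f\|_1=o_p(1)$, the term is $o_p(1)$. By linearity, the finite-dimensional distributions of $\Xi_n$ therefore converge to those of $\psi\mapsto v\,\mathbb W(\Lambda^a\psi)$, where $v^2=\sigma^2(x_0)p_W(x_0)/b(x_0)^2$.

**Step 5: The noise when $s>3/4$.** By (16), $\Xi_n(\psi)=o_p(1)$ for each $\psi$. Let $(u_j)$ be an orthonormal basis of $H$, and let $P_J$ project onto its first $J$ elements. The set $\{\kappa_w:w\in\mathcal W\}$ is compact in $H$, so $\sup_{w\in\mathcal W}\|(1-P_J)\kappa_w\|_H\to0$ as $J\to\infty$. By Lemmas 1(i) and 4, $\langle\sqrt nq,\mathbb B_n\rangle_H$ is then approximated, locally uniformly in probability, by
$$\sum_{j\le J}\langle\sqrt nq,u_j\rangle_H\,\langle u_j,\mathbb B_n\rangle_H.$$

By Lemma 1(iii), the first factors are asymptotically linear and converge to $-\langle Q,u_j\rangle_H$. The second factors are local empirical processes indexed by intervals. They converge to two-sided Brownian motions with covariances $\int u_iu_j\,p(x_0,w)\,dw$ per unit time (van der Vaart and Wellner, 1996, Theorem 2.11.22). The two groups converge jointly and are asymptotically independent, because their covariances are bounded by
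$$Cr^{-1/2}\,\mathrm E\big[|\varepsilon|1\{|X-x_0|\le r|t|\}\big]=O(r^{1/4}).$$
Letting $J\to\infty$, we see that $e_n$ converges weakly, in the locally uniform topology, to $e=V\mathbb B$. Here $\mathbb B$ is a standard two-sided Brownian motion independent of $V$. With $\mathbb W=d\mathbb B$, integration by parts gives
$$-\int e\,\Lambda^{2k-2}\psi'=V\,\mathbb W(\Lambda^{2k-2}\psi).\tag{20}$$

**Step 6: Identification of the limit.** Set $U_n=0$ outside $[-R_1/2,R_1/2]$. By Step 3, Helly's theorem, and the Sobolev embedding, $U_n$ is tight in $L^1_{\rm loc}$ and $\Psi_n$ is tight for locally uniform convergence. Along any subsequence, extract a further one on which these objects converge jointly with $e_n$ and with the values of $\Xi_n$ on a countable dense family of test functions. We may realize the convergence almost surely. Denote the limits by $U$, $\Psi$, and $e$, and put $\Phi=\Psi+e$ and $m=g'(x_0)$.

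The increasing functions $(\hat g(x_0+rt)-g(x_0))/r$ converge to $mt+U(t)$ in $L^1_{\rm loc}$. They therefore converge at every continuity point, and $\nu_n$ converges vaguely to the Stieltjes measure $\nu$ of the limit. By (13), $\Phi\ge0$ and $\int\Phi\,d\nu=0$. The growth condition in Definition 1 follows from (18) and (19).

Since $\Lambda^{2k-2}\psi'=O(|t|^{-2k})$, the bound (18) lets us pass to the limit in (12). Step 4, or (20), gives
$$\int\psi\,U=v\,\mathbb W(\Lambda^\beta\psi)+\int\Phi\,\Lambda^{2k-2}\psi'.$$
If $s<3/4$, then $\beta=a$ and $v$ is as in Step 4. If $s>3/4$, then $\beta=2k-2$ and $v=V$, and we condition on $V$.

If $v=0$, the uniqueness argument of Appendix B, applied to $(U,\Phi)$ and $(0,0)$, gives $U=0$. If $v>0$, put $\ell=(v/m)^{2/(2\beta+3)}$. Then the pair
$$\big(U(\ell t)/(m\ell),\ \Phi(\ell t)/(m\ell^{2k})\big)$$
solves problem $(k,\beta)$. Applied to Example 1 with $\underline w<0$ and independent normal errors, this proves the existence assertion of Theorem 2.

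By the rest of Theorem 2, $U$ is almost surely continuous at zero, and $U(0)$ is distributed as
$$m\ell\,\mathbb Z_{k,\beta}=(m^{2\beta+1}v^2)^{1/(2\beta+3)}\,\mathbb Z_{k,\beta}.$$
This law does not depend on the subsequence, which proves both theorems. $\blacksquare$

*Proof of Corollary 1.* The $M$ estimates are independent, and their limit law is symmetric and has no atom at zero. So each lies above the true value with probability tending to $1/2$, and below it with probability tending to $1/2$. The interval misses the true value exactly when all $M$ estimates lie on the same side. The bounds on the length follow from Theorems 3 and 1. $\blacksquare$

## D Technical tools

**Lemma 4.** *Let $(\xi_i,X_i)$ be independent copies of $(\xi,X)$, where $\xi$ takes values in a separable Hilbert space. Then $\mathrm E\sup_x\|\mathbb G_n[\xi1\{X\ge x\}]\|^2\le C\,\mathrm E\|\xi\|^2$.*

*Proof.* Symmetrize with independent signs, condition on the data, and order the observations by decreasing $X_i$. The supremum is then the maximal norm of a martingale, and Doob's inequality applies. $\blacksquare$

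**Lemma 5.** *Let $k\ge1$ and $0\le i\le j\le k$, and let $\Psi\in H^k$ be supported in $[-40R,40R]$. The following hold with constants that do not depend on $R$ or $\Psi$.*

*(a) $\|\Lambda^j\Psi\|_2\le C\|\Lambda^k\Psi\|_2^{(2j+1)/(2k+1)}\|\Psi\|_1^{2(k-j)/(2k+1)}$.*

*(b) $\|\Lambda^i\Psi\|_2\le CR^{j-i}\|\Lambda^j\Psi\|_2$.*

*(c) $\|\Lambda^j(\chi_R\Psi)\|_2\le C\|\Lambda^j\Psi\|_2$ and $\|\Lambda^k(\chi_R\Psi)-\chi_R\Lambda^k\Psi\|_2\le CR^{-1}\|\Lambda^{k-1}\Psi\|_2$.*

*(d) For any $\mu>0$ and any Schwartz function $\xi$, $\Lambda^\mu\xi=O(|t|^{-1-\mu})$ and $\Lambda^\mu\xi'=O(|t|^{-2-\mu})$. If $\xi$ is integrable and supported in $[-2R,2R]$, then $|\Lambda^\mu\xi(t)|\le C\|\xi\|_1|t|^{-1-\mu}$ for $|t|\ge4R$.*

*Proof.* By scaling, take $R=1$. Part (a) is Nash's inequality: split the Fourier integral at $|\omega|=\lambda$, bound the transform by $\|\Psi\|_1$ on the inner part, and optimize over $\lambda$. Applying (a) with $(0,j)$ in place of $(j,k)$, and using $\|\Psi\|_1\le C\|\Psi\|_2$, gives (b) for $i=0$. Hölder's inequality gives the other cases.

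For (c), write multiplication by $\chi$ as a convolution in frequency. Then use Young's inequality, part (b), and the bounds
$$|\omega|^j\le C\big(|\omega'|^j+|\omega-\omega'|^j\big),\qquad\big||\omega|^k-|\omega'|^k\big|\le C\big(|\omega-\omega'|\,|\omega'|^{k-1}+|\omega-\omega'|^k\big).$$
Part (d) holds because the convolution kernel of $\Lambda^\mu$ is a multiple of $|t|^{-1-\mu}$ away from the origin. $\blacksquare$

**Pseudodifferential operators.** Appendix C uses the following standard facts about classical operators on an interval (Hörmander, 1985, Section 18.1; Stein, 1993, Chapter VI).

- An operator of order $\mu$ maps compactly supported elements of $H^{j+\mu}$ continuously to $H^j_{\rm loc}$, for every real $j$.
- Its kernel is smooth off the diagonal, and is locally $O(|x-x'|^{-1-\mu})$ there if $\mu>-1$.
- Principal symbols multiply under composition and are conjugated under adjoints. Two operators of order $\mu$ with the same principal symbol differ by one of order $\mu-1$.
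- An operator with nonvanishing principal symbol has a parametrix, that is, a two-sided inverse up to operators with smooth kernels. Its kernel can be supported arbitrarily close to the diagonal.

**Lemma 6.** *Example 1 satisfies Assumptions 3 and 4(i)–(ii). If $\underline w<0$ and $\sigma^2>0$ on $\mathcal W$, then $V>0$ almost surely.*

*Proof.* Assumption 4(i)–(ii) holds with $b(x)=\Gamma(a)p_+(x,x)$. Let $J^av(x)=\Gamma(a)^{-1}\int_0^x(x-w)^{a-1}v(w)\,dw$ and $l=\lceil a\rceil$.

For $w\ge0$, the difference $p(x,w)-p_+(w,w)(x-w)_+^{a-1}$ equals $(x-w)_+^a$ times a smooth function. Applying $J^{l-a}$ in $x$ turns it into $(x-w)_+^l$ times a smooth function. Differentiating $l$ times then gives $K(x,w)1\{x>w\}$ with $K$ smooth. So, for $u$ vanishing on the negative half-line,
$$T^*u=J^a(bu+\mathcal Ku),\qquad\mathcal Ku(x)=\int_0^xK(x,w)u(w)\,dw.$$

Let $\psi\in H^{a+s}$ vanish on $(-\infty,0]$. Then $\psi=J^av$, where $v$ is obtained by applying the multiplier $(i\omega)^a$ to $\psi$. The function $v$ also vanishes on $(-\infty,0]$, and $\|v\|_H\le\|\psi\|_{H^{a+s}}$. The Volterra equation $bu+\mathcal Ku=v$ has a solution on $[0,1]$ with $\|u\|_2\le C\|v\|_2$. The function $\mathcal Ku$ vanishes at zero and has a derivative of $L^2$ norm at most $C\|u\|_2$. Hence $u=(v-\mathcal Ku)/b$ extends to an element of $H$ that vanishes on $(-\infty,0]$ and has norm at most $C\|\psi\|_{H^{a+s}}$. This gives Assumption 3.

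Now let $\underline w<0$. For $u_0\in C_c^\infty(\underline w,0)$, the function $T^*u_0$ is smooth on $[0,1]$. Requiring it to vanish at zero along with its first $l+1$ derivatives imposes finitely many linear conditions, so some $u_0\ne0$ meets them. Apply the preceding construction to an extension of $-T^*u_0$. This gives $u_0+u\in\mathcal N$, equal to $u_0$ on $(\underline w,0)$.

Since $\sigma^2>0$, the support of $Q$, restricted to $\mathcal W$, contains the restriction of every element of $\mathcal N$. Also $p(x_0,\cdot)>0$ on $(\underline w,0)$. Thus $V^2$ is a nonzero nonnegative quadratic form in a Gaussian element, and it is positive almost surely. $\blacksquare$

## References

Ai, C., and X. Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Avellaneda, M., and F.-H. Lin (1987). Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics* 40.

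Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory* 36.

Bakhitov, E. (2026). Penalized GMM framework for inference on functionals of nonparametric instrumental variable estimators. arXiv:2603.29889.

Balabdaoui, F., and J. A. Wellner (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Annals of Statistics* 35.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Chen, X., T. Christensen, and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Review of Economic Studies* 92.

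Chen, X., and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Chetverikov, D., and D. Wilhelm (2015). Nonparametric instrumental variable estimation under monotonicity. arXiv:1507.05270. Revised version in *Econometrica* 85 (2017).

Dikkala, N., G. Lewis, L. Mackey, and V. Syrgkanis (2020). Minimax estimation of conditional moment models. *Advances in Neural Information Processing Systems* 33.

Domínguez, M. A., and I. N. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.

Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press.

Groeneboom, P., G. Jongbloed, and J. A. Wellner (2001). Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics* 29.

Groeneboom, P., and J. A. Wellner (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

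Hall, P., and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society B* 86.

Newey, W. K., and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Newey, W. K., and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. *Econometrica* 77.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā A* 31.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. *Journal of Econometrics* 161.

Scaillet, O. (2016). On ill-posedness of nonparametric instrumental variable regression with convexity constraints. *Econometrics Journal* 19.

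Severini, T. A., and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tikhonov, A. N., A. V. Goncharsky, V. V. Stepanov, and A. G. Yagola (1995). *Numerical Methods for the Solution of Ill-Posed Problems*. Kluwer.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
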